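# Multiscale Change-point Segmentation under Irregular Noise with Unknown Changes in Law

Claude

*Autonomous unpublished manuscript*

## Summary

For independent centered sub-Gaussian errors, multiscale change-point segmentation is known to attain the $L^2$-rate $(\log n/n)^{\gamma/(2\gamma+1)}$ over the step-function approximation class of order $\gamma>0$. We construct a segmentation estimator that keeps this guarantee and is polynomially faster when the errors are irregular and their law does not change too often.

Irregularity is described by classes $\mathcal P_\kappa$, $0\le\kappa<2$, of sub-Gaussian laws. They cover laws with an atom ($\kappa=0$), densities of bounded variation with a jump ($\kappa=1$), and Beta laws with smaller parameter $\kappa$. Suppose the errors are identically distributed on each of $R$ unknown stretches, with unknown laws from $\mathcal P_\kappa$. Then, up to a factor $(\log n)^4$, the estimator attains the $L^2$-rate
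$$n^{-\gamma/(\kappa\gamma+1)}+\min\big\{\sqrt{R/n},\;n^{-\gamma/(2\gamma+1)}\big\}.$$
We find the corresponding rate for every $L^p$-loss, $0<p<\infty$. It is minimax optimal up to the logarithmic factor, provided the constant defining $\mathcal P_\kappa$ is large enough. The estimator uses none of $\gamma,\kappa,R,p$ and takes $O(n\log^2n)$ operations.

## 1 Introduction

Consider the regression model
$$y_i=f(i/n)+\xi_i,\qquad i=0,\dots,n-1,\tag{1.1}$$
where the errors are independent, centered and sub-Gaussian with scale $\sigma$, but need not be identically distributed. Let $\mathcal A^\gamma_L$ be the class of functions bounded by $L$ that step functions with $k$ jumps approximate uniformly to within $Lk^{-\gamma}$.

Guo (2017, Theorem 3.2.1) proved that multiscale change-point segmentation estimators have $L^p$-risk of order at most
$$n^{-\frac{2\gamma}{2\gamma+1}\min\{1/2,1/p\}}\,(\log n)^{\frac{\gamma+(1/2-1/p)_+}{2\gamma+1}}\tag{1.2}$$
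over $\mathcal A_L^\gamma$; see also Li, Guo and Munk (2019). For Gaussian errors and $p\le2$, the power of $n$ is optimal.

Many sub-Gaussian errors are more informative than Gaussian ones, since an atom or a jump of the density pins down a shift very precisely. In (1.1), however, the position of such a feature relative to the mean is unknown, and it may move whenever the error law changes. This raises two questions.

(i) Can a segmentation method exploit irregular errors without knowing their laws, where these change, or where $f$ jumps?

(ii) How does the best rate depend on the number of changes in the error law?

### 1.1 Methodology

We minimize the number of change-points under a multiscale constraint, following Frick, Munk and Sieling (2014). The constraint is built from local fits at a geometric sequence of accuracies.

We use two kinds of fits. The first consists of local means. The second works on windows just long enough to estimate a mean to the required accuracy. Inside each window it learns a score function from residuals, and uses it to resolve the signal on much shorter blocks. The two resulting segmentations are combined on held-out data, separately for each size of their disagreement.

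### 1.2 Related work

Rates for step-function estimators beyond step signals were obtained by Boysen et al. (2009), Guo (2017) and Li, Guo and Munk (2019). Pein, Sieling and Munk (2017) let the variance of Gaussian errors change at the change-points. For bounded variation and white noise, the $L^p$-rates with $p>2$ are studied by del Álamo, Li and Munk (2021).

Faster rates under irregular errors are classical for location parameters (Ibragimov and Has'minskii, 1981). The closest regression results are the following.

- Jirak, Meister and Reiß (2014) attain $n^{-\gamma/(\kappa\gamma+1)}$ adaptively over Hölder classes, without logarithmic loss. Their errors are one-sided, and $f$ is the boundary of the support.
- Müller and Wefelmeyer (2010) use midranges for symmetric bounded errors.
- The $\rho$-estimators of Baraud, Birgé and Sart (2017) give Hellinger risk bounds in regression with i.i.d. errors whose density is selected from a family.

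Adaptation to unknown irregular laws is studied for location by Compton and Valiant (2025) and Wang and Gao (2026), and for linear regression by Compton and Schramm (2026). To our knowledge, the dependence on the number of changes in the error law has not been determined before.

Several of our tools are borrowed. One-step correction with an estimated score goes back to Stone (1975) and Bickel (1982), and iterating it on residuals appears in Reichardt (2017). Gupta et al. (2022) smooth the law before forming the score. Young, Shah and Samworth (2026) stabilize a local score fit with a wider window. Our bounded score is the test function of Baraud and Birgé (2018). Scales are compared in the manner of Lepski, Mammen and Spokoiny (1997), and the final selection is related to Goldenshluger (2009).

### 1.3 Main results

Put $\bar p=\max\{p,2\}$. Under the assumptions of (1.1) alone, our estimator has risk of order at most
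$$(\log n/n)^{\gamma/(2\gamma+1)}+n^{-1/\bar p}\log n.$$
This agrees with (1.2) for $p\le2$ and is polynomially smaller for $p>2$.

The main result concerns errors that are identically distributed on each of at most $R$ stretches, with laws in the class $\mathcal P_\kappa$ of Definition 2.1.2. The same estimator then has risk $O(\varrho_n\log^4n)$, where
$$\varrho_n=n^{-\frac{\gamma}{\kappa\gamma+1}}+n^{-1/\bar p}+\bar R^{-\gamma}\Big(\frac{\bar R^{2\gamma+1}}{n}\Big)^{1/\bar p},\qquad \bar R=\min\{R,\,n^{1/(2\gamma+1)}\}.\tag{1.3}$$
No estimator improves on the order of $\varrho_n$ over this model, if the constant in Definition 2.1.2 is large enough (Theorem 3.3.1).

Thus, for $p<2+1/\gamma$, the Gaussian rate $n^{-\gamma/(2\gamma+1)}$ is beaten by a power of $n$ whenever $R\le n^\theta$ with $\theta<1/(2\gamma+1)$. It is optimal once $R\ge n^{1/(2\gamma+1)}$. A new constraint is needed for this gain, because the original estimators with their universal threshold do not beat the Gaussian rate under any error law (Proposition 3.3.2).

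Section 2 introduces the error classes and the estimator. Section 3 proves the upper and lower bounds. Section 4 treats computation, and Section 5 lists what remains open.

## 2 Mathematical methodology

### 2.1 Model and notation

We assume $\mathbf E e^{x\xi_i}\le e^{\sigma^2x^2/2}$ for all $x$, and take $n$ even for convenience. Intervals in $[0,1)$ have the form $[x,x')$. The set of change-points of a step function $g$ is $J(g)$, and $|E|$ is the Lebesgue measure of $E$.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The *modulus* of a law $P$ is
$$h(s)=\sup_{|\theta|\le s}H\big(P,P(\cdot-\theta)\big).$$
For a fixed $s>0$, define
$$F(x)=\sqrt{P((x,x+s])},\qquad F_\theta=F(\cdot-\theta),\qquad d=F_s-F,\qquad \|w\|_s^2=\frac1s\int w^2 .$$
If $\xi\sim P$ and $\zeta$ is independent and uniform on $[0,s]$, then $F^2/s$ is the density of $\xi-\zeta$.

**Lemma 2.1.1.** *For all $\theta$ we have $\|F_\theta-F\|_s\le h(|\theta|)$. For $|\theta|\le s$ we also have $\|F_\theta-F\|_s^2\le(|\theta|/s)\,h^2(s)$.*

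*Proof.* Adding an independent variable cannot increase $H$, which gives the first bound. The laws of $-\zeta$ and $\theta-\zeta$ share a component of mass $1-|\theta|/s$, and their remaining components are translates of each other by $s$. The second bound follows by joint convexity of $H^2$. □

**Definition 2.1.2.** Let $0\le\kappa<2$ and $A\ge1$. The class $\mathcal P_\kappa=\mathcal P_\kappa(A,\sigma)$ consists of the centered sub-Gaussian laws with scale $\sigma$ such that, for every $s>0$:

(a) $h^2(s)\ge A^{-1}\min\{s,1\}^\kappa$;

(b) there is a Borel set $E$ with
$$\|d\,\mathbf 1_E\|_s^2\ge h^2(s)/A\qquad\text{and}\qquad |E|/s\le A\,h^2(s)(1+s^{-2})\log(e+1/s).$$

We say that the errors *belong to* $\mathcal N_{R,\kappa}$ if the indices split into at most $R$ intervals, on each of which the errors have a common law from $\mathcal P_\kappa$.

Condition (b) asks that a shift of size $s$ can be seen by comparing adjacent bins of width $s$, and that not too many bins are needed. The classes increase with $\kappa$, so different stretches may be irregular to different degrees.

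**Lemma 2.1.3.** *A centered sub-Gaussian law lies in $\mathcal P_\kappa$ in each of the following cases, with $A$ depending only on $\kappa$, $\sigma$ and $c>0$.*

*(i) $\kappa=0$ and there is an atom of mass at least $c$.*

*(ii) $0<\kappa\le1$ and $cs^\kappa\le h^2(s)\le s^\kappa/c$ for $s\le1$.*

*(iii) $0<\kappa<2$, the support has a smallest or largest point $x_0$, and for $s\le1$ both $h^2(s)\le s^\kappa/c$ and $P([x_0-s,x_0+s])\ge cs^\kappa$.*

*Proof.* We first treat atoms and large $s$. Suppose that $B$ is a closed interval and that, for every $x$, one of the bins $(x+is,x+(i+1)s]$, $i\in\mathbb Z$, meets $B$ and has mass at least $c'$. Among the next $l=\lceil4/c'\rceil$ bins, one has mass at most $c'/4$. By Cauchy–Schwarz, the values of $d^2$ between these two bins sum to at least $c'/(4l)$. Integrating over $x\in[0,s)$ gives
$$\|d\,\mathbf 1_E\|_s^2\ge c'/(4l)$$
for an interval $E$ of length at most $|B|+(l+1)s$. Recall that $\|d\|_s\le h(s)\le\sqrt2$. Taking $B$ to be the atom proves (i).

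Next take $B=[-2\sigma,2\sigma]$, which has mass at least $3/4$. This proves (a) and (b) for $s\ge s_0$, for any law and any fixed $s_0>0$. It remains to consider small $s$.

In case (ii), convexity shows that the laws of $\xi$ and $\xi-\zeta$ are within distance $h(s)$. Approximating a shift by a multiple of $s$ therefore gives
$$h(ls)\le3h(s)+l\|d\|_s,\qquad l\in\mathbb N.$$
Fix $l$ such that $h(ls)\ge4h(s)$ for $s\le1/l$. Then $\|d\|_s\ge h(s)/l$. Let $E=[-\rho,\rho]$ with $\rho=C\sqrt{\log(e/s)}$. For large $C$,
$$\|d\,\mathbf 1_{E^c}\|_s^2\le2P(|\xi|\ge\rho-s)\le\|d\|_s^2/2.$$
The size condition in (b) holds because $\kappa\le1$.

In case (iii), there is an interval $E$ of length $s/2$ next to $x_0$ on which one of $F^2,F_s^2$ vanishes and the other is at least $c(s/2)^\kappa$. This gives (a) and (b). □

**Example 2.1.4.** All laws below are taken to be centered and sub-Gaussian.

A density of bounded variation with a jump satisfies (ii) with $\kappa=1$. The upper bound follows because $H^2$ is at most the $L^1$-distance, and the jump gives the lower bound. Uniform laws, truncated Gaussians and Gaussian–uniform mixtures are examples.

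A Beta law with smaller parameter $\kappa<2$ satisfies (iii). At distance $x$ from the end-points, its root density is $O(x^{(\kappa-1)/2})$ with derivative $O(x^{(\kappa-3)/2})$. Splitting the Hellinger integral at $x=2s$ gives $h^2(s)=O(s^\kappa)$.

### 2.2 Multiscale change-point segmentation

Set
$$j_n=\lceil\log_2n\rceil,\qquad t_j=2^{-j}\log n\quad(0\le j\le j_n),\qquad M=(\log n)^{1/4}.$$
Let $\bar N$ be the largest power of two not exceeding $n/(4j_n)$. Cut $[0,1)$ into $\bar N$ *cells* with end-points in $(2/n)\mathbb Z$ and lengths as equal as possible. Each cell has length at most $2/\bar N=O(\log n/n)$ and contains at least $2j_n$ even indices. In each cell, reserve distinct even indices as the *training index* and the *scoring index* of each step $1,\dots,j_n$.

For a power of two $m\le\bar N$, the *$m$-windows* are the unions of $m$ consecutive cells that partition $[0,1)$.

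**The segmentation rule.** Let $Y_0=0,Y_1,\dots,Y_{j^*}$ be fits that are constant on cells. Let $j(x)$ be the largest $j\le j^*$ such that $|Y_l(x)-Y_{l-1}(x)|\le9t_l$ for all $1\le l\le j$. Among functions $g$ constant on cells, solve
$$\min\#J(g)\qquad\text{subject to}\qquad \sup_x\max_{j\le j(x)}\frac{|g(x)-Y_j(x)|}{t_j}\le9.\tag{2.1}$$
The function $x\mapsto Y_{j(x)}(x)$ is feasible, since $\sum_{l>j}9t_l\le9t_j$. Ties are broken by any fixed rule. Every feasible $g$ satisfies $|g|\le9\log n$, and for $j\le j^*$,
$$|Y_l(x)-f(x)|\le3t_l\ \text{ for all }l\le j\quad\Longrightarrow\quad|g(x)-f(x)|\le12t_j.\tag{2.2}$$
Indeed, the left-hand side forces $j(x)\ge j$.

**Mean fits.** Fix a tuning constant $a>0$. For $j\ge1$, let $N_j'$ be the smallest power of two that is at least $\max\{1,a/t_j^2\}$. On each $N'_j$-window, let $V_j$ be the mean of the even-indexed observations. Let $v$ solve (2.1) for these fits, using all levels with $N_j'\le\bar N$.

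**Score fits.** For $j\ge1$, let $N_j$ be the smallest power of two that is at least $(1+t_j^{-2})\log^4n$. On each $N_j$-window $W$, we compute $U_j$ by a separate run. Put $N=N_j$, $g_0=0$ and $m_0=1$. For $k=1,\dots,j$, put $s=s_k=Mt_{k-1}$ and do the following.

1. Form the $N$ residuals $y_i-g_{k-1}(i/n)$ at the training indices of step $k$ in $W$. Let $\hat F^2(x)$ be the fraction of them in $(x,x+s]$. Define
$$\hat d=\hat F_s-\hat F,\qquad S=\{|\hat d|\ge\tau\},\qquad \tau=\frac{\log n}{\sqrt N},\qquad \hat\eta=\|\hat d\,\mathbf 1_S\|_s,$$
$$\phi=\frac{\hat d}{\hat F_s+\hat F}\,\mathbf 1_S,\qquad \psi(z)=\frac1{s^2}\int_0^s\!\!\int_0^s\phi(z-x+x')\,dx\,dx'.$$

2. Let $m_k$ be the smallest power of two that is at least $\max\{m_{k-1},\hat\eta^{-2}\log^2n\}$. If $\hat\eta=0$ or $m_k>N$, abort the run and set $U_j=0$ on $W$. The $m_k$-windows in $W$ are called the *blocks of step $k$*.

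3. For a block $I$, let $g_I$ be the value of $g_{k-1}$ at its left end-point. Summing over the scoring indices of step $k$ in $I$, put
$$\Delta_I=\frac{s}{\hat\eta^2m_k}\sum_i\psi(y_i-g_I),\qquad c_I=g_I+\Delta_I-\mu,$$
where $\mu$ is a median of the $\Delta_I$ over the blocks in $W$. For $x\in I$, let $g_k(x)$ be the point of $[g_{k-1}(x)-4t_{k-1},\,g_{k-1}(x)+4t_{k-1}]$ nearest to $c_I$.

Finally, let $U_j$ on $W$ be $g_j$ plus the mean of $y_i-g_j(i/n)$ over the first indices of the $N$ cells. Let $u$ solve (2.1) for the fits $U_j$, using all levels with $N_j\le\bar N$.

**Selection.** The functions $u$ and $v$ depend only on the even-indexed observations. For $k\in\mathbb Z$, let $B_k=\{2^k<|u-v|\le2^{k+1}\}$. On $B_k$, set $\hat f_n=u$ if
$$\sum_{i\text{ odd},\ i/n\in B_k}\operatorname{sign}(u-v)(i/n)\,\Big(y_i-\frac{(u+v)(i/n)}2\Big)\ge0,\tag{2.3}$$
and $\hat f_n=v$ otherwise. Where $u=v$, take the common value. The estimator $\hat f_n$ is a step function whose change-points are among those of $u$ and $v$.

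### 2.3 Approximation space

For càdlàg $f$, let $\Gamma_k(f)$ be the infimum of $\|f-g\|_{L^\infty}$ over step functions $g$ with at most $k$ change-points. For $\gamma,L>0$, set
$$\mathcal A_L^\gamma=\Big\{f:\ \|f\|_{L^\infty}\le L,\ \ \sup_{k\ge1}k^\gamma\Gamma_k(f)\le L\Big\},\qquad \nu=1/\gamma.$$
Let $K_f(t)$ be the smallest size of a partition of $[0,1)$ into intervals on which $f$ oscillates by at most $t$. Taking $k=\lceil(4L/t)^\nu\rceil$ in the definition shows that
$$K_f(t)-1\le2(4L/t)^\nu\,\mathbf 1\{t<2L\}\qquad\text{for }f\in\mathcal A_L^\gamma.\tag{2.4}$$

## 3 Theory

Fix $0<p,r<\infty$ and $a\ge(r+1)\sigma^2$. Constants, including those in $\lesssim$, and all $o(\cdot)$ terms depend only on $p,r,a,\sigma,\gamma,L,\kappa,A$. In particular, they do not depend on $R$. We take $n$ large, so that $t_0\ge8L$ and $M\ge13$.

### 3.1 Error bounds at each accuracy

Let $f\in\mathcal A_L^\gamma$. For each $k$, fix a partition attaining $K_f(t_k/4)$. Let $K_k(W)$ count its end-points in the interior of $W$. By (2.4), $K_k(W)=0$ when $t_k\ge8L$, and $\sum_WK_k(W)\lesssim t_k^{-\nu}$ for disjoint windows.

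Call an $N_j$-window $W$ *light* if
$$\log^3n\,\sum_{l=1}^jK_l(W)\big(t_j^{-\kappa}+t_l^{1-\kappa}t_j^{-1}\big)\le N_j.\tag{3.1}$$

**Proposition 3.1.1.** *Let $W$ be a light $N_j$-window on which the errors have a common law $P\in\mathcal P_\kappa$. With probability at least $1-n^{-r-1}$, we have $|U_j-f|\le3t_j$ on $W$, outside at most $CK_j(W)\,t_j^{-\kappa}\log^2n$ cells.*

*Proof.* Call a block of step $k$ *good* if $f$ oscillates on it by at most $t_k/4$, and *bad* otherwise. There are at most $K_k(W)$ bad blocks. The cells count as good blocks of step $0$. Blocks are nested, and a good block is a union of good blocks of each earlier step.

By condition (a),
$$h^2(s_k)\gtrsim\min\{t_k,1\}^\kappa\ge\min\{t_j,1\}^\kappa\qquad(k\le j).\tag{3.2}$$
Note that $\min\{t_k,1\}\gtrsim t_k$ whenever $t_k<8L$.

We prove the following by induction on $k\le j$. Outside an event of probability $2kn^{-r-3}$, the run has not been aborted, and there are numbers $\beta_0=0,\beta_1,\dots,\beta_k$ such that, for $1\le l\le k$,
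$$m_l\le\frac{8A\log^2n}{h^2(s_l)},\qquad|\beta_l-\beta_{l-1}|\le2t_{l-1},\qquad|g_l-f-\beta_l|\le t_l\ \text{ on good blocks of step }l.\tag{3.3}$$
The event and the numbers depend only on the observations used in steps $1,\dots,k$. The last inequality also holds for $l=0$.

Since $|g_l-g_{l-1}|\le4t_{l-1}$ everywhere, (3.3) implies $|g_k-f-\beta_k|\le13t_l$ on good blocks of step $l\le k$. A cell in a bad block of step $k$ has a first step $l\ge1$ at which its block is bad. At most $K_l(W)m_l$ cells have a given first step $l$, and on them
$$|g_k-f-\beta_k|\le13t_{l-1}\le s_l.\tag{3.4}$$

Assume the claim for $k-1$ and condition on the earlier steps. Write $t=t_{k-1}$, $s=Mt$, $h=h(s)$, $\beta=\beta_{k-1}$ and $\|\cdot\|=\|\cdot\|_s$. Define $F$ and $d$ from the law of $\xi-\beta$; conditions (a) and (b) are invariant under translation.

(i) *The law of the residuals.* The training residuals are independent and equal $\xi_i-\beta-e_i$, where $e_i=(g_{k-1}-f-\beta)(i/n)$. Let $\bar F^2=\mathbf E\hat F^2$.

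On good blocks of step $k-1$ we have $|e_i|\le s/M$, and elsewhere (3.4) applies. Convexity and Lemma 2.1.1 give
$$\|\bar F-F\|^2\le\frac{h^2}M+\frac1N\sum_{l<k}K_l(W)\,m_l\,h^2(s_l)\le\frac{h^2}M+\frac{8A\log^2n}N\sum_{l<k}K_l(W)=o(h^2),\tag{3.5}$$
where the last step uses (3.1) and (3.2).

Next, with probability at least $1-n^{-r-3}$,
$$\sup_x|\hat F(x)-\bar F(x)|\le\tau_0:=C\sqrt{\log n/N}.\tag{3.6}$$
To see this, take the $i/N$-quantiles of the average residual law, together with $\pm\infty$. There are $O(N^2)$ intervals, with open or closed ends, whose end-points lie among these. By Bernstein's inequality and a union bound, each has empirical mass within $C(\sqrt{\pi\log n/N}+\log n/N)$ of its expected mass $\pi$. The square roots of the two masses then differ by $O(\sqrt{\log n/N})$. Every interval lies between two members of this family, possibly empty, whose expected masses differ by at most $2/N$. This proves (3.6).

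(ii) *The estimated information.* Take $E$ from condition (b). Since $N\ge(1+s^{-2})\log^4n$ and $s\ge1/n$, we have $(\tau+2\tau_0)^2|E|/s=o(h^2)$. Also $|\hat d|\mathbf 1_S\ge|\hat d|-\tau$ pointwise. Hence
$$\hat\eta\ge\|d\,\mathbf 1_E\|-2\|\bar F-F\|-(\tau+2\tau_0)\sqrt{|E|/s}\ge\frac h{2\sqrt A}.\tag{3.7}$$
As $h(s_l)$ is nonincreasing in $l$, this gives the bound on $m_k$ in (3.3).

By (3.2), $m_k\lesssim(1+t_j^{-2})\log^2n=o(N)$, so the run is not aborted. By (3.1) and (3.2), the fraction of bad blocks is at most $K_k(W)m_k/N=o(1)$.

The definition of $S$ gives $\tau\|\mathbf 1_S\|\le\hat\eta$. Combining Lemma 2.1.1 with (3.5)–(3.7), we obtain
$$\varepsilon:=\sup_{|\theta|\le2t}\max\big\{\|(F_\theta-\hat F)\mathbf 1_S\|,\ \|(F_{\theta+s}-\hat F_s)\mathbf 1_S\|\big\}\le o(h)+\frac{\tau_0}\tau\hat\eta=o(\hat\eta).\tag{3.8}$$

(iii) *Linearization of the score.* Condition also on the training observations of step $k$. For a fresh error $\xi$, put $\lambda(\theta)=\mathbf E\psi(\xi-\beta+\theta)$. Then
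$$\lambda(\theta)=\frac1s\int_\theta^{\theta+s}\Big(\frac1s\int\phi F_x^2\Big)dx,\qquad\text{so}\qquad s\lambda'(\theta)=\frac1s\int\phi\,(F_{\theta+s}^2-F_\theta^2).$$
By construction,
$$\frac1s\int\phi\,(\hat F_s^2-\hat F^2)=\hat\eta^2,\qquad|\phi|\le\mathbf 1_S,\qquad\|\phi\hat F\|\le\hat\eta,\qquad\|\phi\hat F_s\|\le\hat\eta.$$
For $|\theta|\le2t$, Cauchy–Schwarz yields
$$\Big|\frac1s\int\phi\,(F_\theta^2-\hat F^2)\Big|\le\varepsilon(2\hat\eta+\varepsilon),$$
and the same bound holds for $F_{\theta+s}^2-\hat F_s^2$. With (3.8), this shows
$$\frac s{\hat\eta^2}\lambda(\theta)=z+\theta+o(t)\quad\text{uniformly in }|\theta|\le2t,\qquad z:=\frac s{\hat\eta^2}\lambda(0).\tag{3.9}$$
For the same $\theta$, Jensen's inequality and Lemma 2.1.1 give
$$\mathbf E\psi^2(\xi-\beta+\theta)\le\sup_{0\le x\le s}\|\phi F_{\theta+x}\|^2\le(\hat\eta+\varepsilon+h)^2\lesssim\hat\eta^2.\tag{3.10}$$

(iv) *The update.* On a good block $I$ of step $k$, we have $y_i-g_I=\xi_i-\beta+\theta_i$, where
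$$\theta_i=f(i/n)+\beta-g_I,\qquad|\theta_i|\le9t/8.$$
The scoring errors are independent of everything conditioned on. Apply Bernstein's inequality with $|\psi|\le1$, (3.10) and $m_k\ge\hat\eta^{-2}\log^2n$. With probability at least $1-n^{-r-3}$, every good block satisfies
$$|\Delta_I-\mathbf E\Delta_I|\lesssim s/\sqrt{\log n}=o(t).$$
By (3.9), $\Delta_I=z+\bar\theta_I+o(t)$, where $\bar\theta_I$ is the mean of the $\theta_i$. More than half of the blocks are good, so $|\mu-z|\le2t$.

Set $\beta_k=\beta+z-\mu$. On a good block,
$$|c_I-f-\beta_k|\le t/8+o(t)\le t_k,\qquad|c_I-g_{k-1}|\le t_k+2t+t<4t.$$
Thus $g_k=c_I$ there, which completes the induction.

(v) *Removing the offset.* Let $e=g_j-f-\beta_j$, and let a bar denote the mean over the first indices of the cells. Then $U_j-f=e-\bar e+\bar\xi$. By (3.1)–(3.4),
$$|\bar e|\le t_j+\frac1N\sum_{l\le j}13t_{l-1}K_l(W)m_l\le t_j+\frac{C\log^2n}N\sum_{l\le j}t_l^{1-\kappa}K_l(W)=t_j+o(t_j).$$
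With probability at least $1-n^{-r-3}$, also $|\bar\xi|\lesssim\sqrt{\log n/N}=o(t_j)$. Therefore $|U_j-f|\le3t_j$ on good blocks of step $j$. The bad blocks contain at most $K_j(W)m_j\lesssim K_j(W)t_j^{-\kappa}\log^2n$ cells. The failure probabilities add up to at most $n^{-r-1}$. □

**Theorem 3.1.2.** *Assume model (1.1) with $f\in\mathcal A_L^\gamma$.*

*(i) With probability at least $1-2n^{-r}$, we have $\|v-f\|_{L^\infty}\le C$ and*
$$|\{|v-f|>t\}|\lesssim\frac{\log n}n\,t^{-2-\nu}\qquad\text{for all }t>0.$$

*(ii) If the errors belong to $\mathcal N_{R,\kappa}$, then with probability at least $1-n^{-r}$,*
$$|\{|u-f|>t\}|\lesssim\frac{\log^6n}n\big(t^{-\kappa-\nu}+R\,t^{-2}\big)\qquad\text{for all }0<t\le1.$$

*Proof.* Each family of fits uses at most $j_n\bar N\le n$ windows. If $t<12t_{j^*}$, where $j^*$ is the last level used, the asserted bound is of order at least one. So by (2.2) it suffices to bound the measure of the set where $|Y_l-f|>3t_l$ for some $l\le j$, with $12t_j\le t<24t_j$.

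(i) An $N_l'$-window contains at least $2a\,t_l^{-2}\log n$ even indices. Its mean error exceeds $t_l$ in absolute value with probability at most $2n^{-a/\sigma^2}\le2n^{-r-1}$. Outside these events, $|V_l-f|\le3t_l$ on every window with $K_l(W)=0$.

The remaining windows have total length $O(t_l^{-\nu-2}\log n/n)$, and there are none if $t_l\ge8L$. Summing over $l\le j$ proves both claims.

(ii) Apply Proposition 3.1.1 to all windows that satisfy its assumptions. At level $l$, three kinds of cells are left uncontrolled.

- Windows containing a change of the error law have at most $RN_l\lesssim R(1+t_l^{-2})\log^4n$ cells.
- Windows that are not light occur only if $t_l<8L$. Summing the reverse of (3.1) over them bounds their number of cells by
$$C\log^3n\sum_{k:\ t_l\le t_k<8L}t_k^{-\nu}\big(t_l^{-\kappa}+t_k^{1-\kappa}t_l^{-1}\big)\lesssim\big(t_l^{-\kappa-\nu}+t_l^{-1}\big)\log^4n.$$
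- The exceptional cells of Proposition 3.1.1 number $O(t_l^{-\kappa-\nu}\log^2n)$.

Multiply by the cell length $O(\log n/n)$ and sum over the at most $j_n$ levels $l\le j$. □

### 3.2 Convergence rates beyond step functions

**Theorem 3.2.1.** *Let $0<p,r<\infty$ and $\gamma,L>0$, and let $\hat f_n$ be the estimator of Section 2.2 with $a\ge(r+1)\sigma^2$. The following bounds hold for large $n$, uniformly over $f\in\mathcal A_L^\gamma$.*

*(i) For arbitrary independent centered sub-Gaussian errors with scale $\sigma$,*
$$\big(\mathbf E\|\hat f_n-f\|_{L^p}^r\big)^{1/r}\lesssim(\log n/n)^{\gamma/(2\gamma+1)}+n^{-1/\bar p}\log n.$$

*(ii) For $0\le\kappa<2$, uniformly over $1\le R\le n$ and errors in $\mathcal N_{R,\kappa}$,*
$$\big(\mathbf E\|\hat f_n-f\|_{L^p}^r\big)^{1/r}\lesssim\varrho_n\log^4n,$$
*with $\varrho_n$ as in (1.3).*

*The loss itself obeys the same bounds with probability at least $1-5n^{-r}$.*

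*Proof.* Since $\|\hat f_n-f\|_{L^\infty}\le9\log n+L$, the bounds in expectation follow from those in probability. Since $\|\cdot\|_{L^p}\le\|\cdot\|_{L^2}$ for $p\le2$, we may assume $p\ge2$. We repeatedly use the elementary estimate
$$\int_0^Ct^{p-1}\min\{1,\epsilon t^{-\alpha}\}\,dt\lesssim\epsilon^{p/\alpha}+\epsilon\log n,\qquad \alpha>0,\quad\epsilon\ge1/n.\tag{3.11}$$

*Step 1: the selection.* Let $f^\circ$ equal $f((2i+1)/n)$ on $[2i/n,(2i+2)/n)$. Then $|\{|f-f^\circ|>t\}|\le2(K_f(t)-1)/n$. By (2.4) and (3.11),
$$\|f-f^\circ\|_{L^p}\lesssim n^{-\gamma}+(\log n/n)^{1/p}.$$

Let $n_k$ be the number of terms in (2.3). Conditionally on the even-indexed observations, with probability at least $1-2n^{-r}$, every nonempty $B_k$ satisfies
$$\Big|\sum\operatorname{sign}(u-v)(i/n)\,\xi_i\Big|\le Z\sqrt{n_k},\qquad Z=\sigma\sqrt{2(r+1)\log n},$$
where the sum is over the same indices as in (2.3).

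Let $w$ be any function that equals $u$ or $v$ on each $B_k$ and takes their common value elsewhere. If $\hat f_n\ne w$ on $B_k$, rearranging (2.3) gives
$$n_k2^{k-1}\le\sum|w-f^\circ|(i/n)+Z\sqrt{n_k}.$$
There are two possibilities.

- The mean of $|w-f^\circ|$ on $B_k$ is at least $2^{k-2}$. Then Jensen's inequality gives $\int_{B_k}|\hat f_n-w|^p\le8^p\int_{B_k}|w-f^\circ|^p$.
- We have $n_k\le16Z^24^{-k}$, and hence $2^k\le4Z$. The classes of this type with $2^k\le Z/\sqrt n$ contribute $O(Z^pn^{-p/2})$ in total to $\int|\hat f_n-w|^p$. There are $O(\log n)$ others, and each contributes at most $2^{(k+1)p}\cdot2n_k/n\lesssim Z^p/n$.

Consequently, for all such $w$ simultaneously,
$$\|\hat f_n-f\|_{L^p}\le9\|w-f\|_{L^p}+C\big(n^{-\gamma}+n^{-1/p}\log n\big).\tag{3.12}$$

*Step 2: arbitrary errors.* Theorem 3.1.2(i) and (3.11) give
$$\|v-f\|_{L^p}^p\lesssim(\log n/n)^{p/(2+\nu)}+\log^2n/n.$$
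Taking $w=v$ in (3.12) proves (i). It also proves (ii) when $R\ge n^{1/(2\gamma+1)}$, since the last term of $\varrho_n$ then equals $n^{-\gamma/(2\gamma+1)}$.

*Step 3: few changes in law.* Let $R<n^{1/(2\gamma+1)}$, and let $t_*$ be the power of two in $(R^{-\gamma}/2,R^{-\gamma}]$. Take $w=u$ where $|u-v|\le t_*$, and $w=v$ elsewhere. Distinguishing whether $|v-f|$ exceeds $t_*/2$ shows that
$$|w-f|\le2\min\{|u-f|,t_*\}+3|v-f|\,\mathbf 1\{|v-f|>t_*/2\}.$$
Integrating Theorem 3.1.2(ii) over $0<t\le t_*$ gives
$$\big\|\min\{|u-f|,t_*\}\big\|_{L^p}^p\lesssim\Big(n^{-p/(\kappa+\nu)}+\frac1n+\frac{R\,t_*^{p-2}}n\Big)\log^7n.$$
Integrating Theorem 3.1.2(i) over $t_*/2\le t\le C$, and including the boundary term at $t_*/2$, gives
$$\big\|(v-f)\mathbf 1\{|v-f|>t_*/2\}\big\|_{L^p}^p\lesssim\frac{1+t_*^{p-2-\nu}}n\,\log^2n.$$
Both $Rt_*^{p-2}$ and $t_*^{p-2-\nu}$ are of order $R^{2\gamma+1-\gamma p}$. Thus $\|w-f\|_{L^p}^p\lesssim\varrho_n^p\log^7n$, and (3.12) finishes the proof. □

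**Remark 3.2.2.** If $r>1$, the Borel–Cantelli lemma turns the bounds in probability into almost sure rates. Part (i) shows that the exponent in (1.2) is not minimax for $p>2$. The main contribution is part (ii).

**Example 3.2.3.** Functions of bounded variation lie in $\mathcal A_L^1$, and piecewise Hölder functions of order $\alpha\le1$ lie in $\mathcal A_L^\alpha$, for suitable $L$. Theorem 3.2.1 gives the following $L^2$-rates, up to logarithms, for errors in $\mathcal N_{R,\kappa}$.

| Signal | Errors | Bound (1.2) | Theorem 3.2.1(ii) |
|---|---|---|---|
| bounded variation | density with a jump, $\kappa=1$ | $n^{-1/3}$ | $\min\{\sqrt{R/n},\,n^{-1/3}\}$ |
| piecewise Hölder, $\alpha=1/2$ | density with a jump, $\kappa=1$ | $n^{-1/4}$ | $n^{-1/3}+\min\{\sqrt{R/n},\,n^{-1/4}\}$ |
| piecewise Hölder, $\alpha=1/4$ | atom, $\kappa=0$ | $n^{-1/6}$ | $n^{-1/4}+\min\{\sqrt{R/n},\,n^{-1/6}\}$ |

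In the second row, up to $n^{1/3}$ unknown changes in the error law leave the rate unaffected.

### 3.3 Optimality

**Theorem 3.3.1.** *Let $0\le\kappa<2$ and $A\ge A_0(\kappa,\sigma)$. For $0<p,r<\infty$, $\gamma,L>0$ and $1\le R\le n$,*
$$\inf_{\tilde f}\ \sup\ \big(\mathbf E\|\tilde f-f\|_{L^p}^r\big)^{1/r}\gtrsim\varrho_n,$$
*where the infimum is over all estimators and the supremum is over $f\in\mathcal A_L^\gamma$ and errors in $\mathcal N_{R,\kappa}$.*

*Proof.* Rescaling changes only $L$ and $A_0$, so we may assume $\sigma=3$.

(i) *A family of error laws.* Let $P_*$ be the Beta$(\kappa,\kappa)$ law, or the point mass at $0$ if $\kappa=0$. Let $\Pi$ be the Beta$(3,3)$ law moved to $[3,4]$; it has finite Fisher information. For $0\le\theta\le1$, put
$$Q_\theta=\tfrac12P_*+\tfrac12\Pi(\cdot-2\theta),$$
and let $P^\theta$ be its centered version.

These laws are supported in intervals of length at most $6$ and satisfy $h^2(s)\lesssim s^\kappa$ for $s\le1$. By Lemma 2.1.3, they all lie in $\mathcal P_\kappa$ for large $A$. The mean of $Q_\theta$ exceeds that of $Q_0$ by $\theta$. Hence an observation with signal $\theta$ and error law $P^\theta$ has squared Hellinger distance
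$$H^2(Q_\theta,Q_0)\lesssim\theta^2\tag{3.13}$$
from one with signal $0$ and error law $P^0$.

(ii) *Assouad's argument.* Take disjoint intervals $I_1,\dots,I_K$ of length at least $\ell$, and let $t\le L(2K)^{-\gamma}$. The functions
$$f_\omega=t\sum_l\omega_l\mathbf 1_{I_l},\qquad\omega\in\{0,1\}^K,$$
belong to $\mathcal A_L^\gamma$. Attach error laws to each $\omega$ so that flipping one coordinate moves the law of the data by at most $1/2$ in Hellinger distance. Under the uniform prior, every test of $\omega_l$ then errs with probability at least $1/4$.

Given $\tilde f$, decode $\omega_l$ by comparing $\int_{I_l}|\tilde f|^p$ with $\int_{I_l}|\tilde f-t|^p$. If $X\in[0,1]$ is the fraction of errors, then $\mathbf EX\ge1/4$ and
$$\|\tilde f-f_\omega\|_{L^p}^p\ge\tfrac12(t/2)^pK\ell X.$$
The minimax risk is therefore at least a constant times $t(K\ell)^{1/p}$.

(iii) *Four choices.* Below, $c$ is a small constant.

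1. Use i.i.d. errors $P^0$ and $I_l=[(l-\frac12)/n,\,l/n)$, with $t=cK^{-\gamma}$. These intervals contain no design points. Taking $K=1$ gives $n^{-1/p}$. Taking $K=n$ gives $n^{-\gamma}$, which is the first term of $\varrho_n$ when $\kappa=0$.

2. For $\kappa>0$, use i.i.d. errors $P^0$. Split $[0,1)$ into $K=\lceil n^{1/(\kappa\gamma+1)}\rceil$ nearly equal grid intervals, and take $t=cK^{-\gamma}$. Neighbors have squared distance $O(nt^\kappa/K)=O(c^\kappa)$. This gives $n^{-\gamma/(\kappa\gamma+1)}$.

3. Split $[0,1)$ into $K=\lfloor\bar R\rfloor$ nearly equal grid intervals. Take $t=c\sqrt{\bar R/n}\le c\bar R^{-\gamma}$, and use the error law $P^{t\omega_l}$ on $I_l$. By (3.13), neighbors have squared distance $O(c^2)$. This gives $\sqrt{\bar R/n}$, which completes the proof for $p\le2$.

4. For $p>2$ and $\bar R\ge2$, take $K=\lfloor\bar R\rfloor-1$ adjacent grid intervals starting at $0$, each with $\lfloor\bar R^{2\gamma}\rfloor$ design points. They fit because $\bar R^{2\gamma+1}\le n$. Take $t=c\bar R^{-\gamma}$, with error law $P^{t\omega_l}$ on $I_l$ and $P^0$ on the rest. There are at most $R$ stretches, and (3.13) applies as before. This gives $\bar R^{-\gamma}(\bar R^{2\gamma+1}/n)^{1/p}$. For $\bar R<2$, that term is $O(n^{-1/p})$ and is covered by the first choice. □

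We finally return to the estimators of Guo (2017). They minimize $\#J(g)$ subject to
$$\frac1{\sqrt{n|I|}}\Big|\sum_{i/n\in I}(y_i-c_I)\Big|-s_I\le q$$
for all $I$, in a system of grid intervals, on which $g\equiv c_I$. The scale penalties satisfy $|s_I|\le\delta\sqrt{\log n}$.

**Proposition 3.3.2.** *Let $q=a_1\sqrt{\log n}$ with $a_1>a_0:=\delta+\sigma\sqrt{2r+4}$. Under any error laws allowed in (1.1), every such estimator has maximal $L^p$-risk over $\mathcal A_L^\gamma$ at least $c(\log n/n)^{\gamma/(2\gamma+1)}$ for large $n$, where $c>0$ may also depend on $a_1-a_0$.*

*Proof.* Let $f$ alternate between $t$ and $-t$ on runs of $m$ design points, where
$$m=\big\lfloor c_1\,n^{2\gamma/(2\gamma+1)}(\log n)^{1/(2\gamma+1)}\big\rfloor,\qquad t=L\lceil n/m\rceil^{-\gamma}.$$
Then $f\in\mathcal A_L^\gamma$. For small $c_1$, every grid interval satisfies
$$\frac1{\sqrt{n|I|}}\Big|\sum_{i/n\in I}f(i/n)\Big|\le t\sqrt m\le(a_1-a_0)\sqrt{\log n}.$$
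With probability at least $1-2n^{-r}$, all normalized error sums are at most $\sigma\sqrt{(2r+4)\log n}$. The zero function is then feasible, so the estimator is constant. Every constant has $L^p$-distance at least $3^{-1/p}t$ from $f$. □

## 4 Implementation

In a step on a window of $N$ cells, $\hat F$ and $\phi$ are step functions with $O(N)$ pieces, found by sorting the residuals. If $\Phi$ is a second antiderivative of $\phi$, then
$$\psi(z)=s^{-2}\{\Phi(z+s)-2\Phi(z)+\Phi(z-s)\},$$
so each value of $\psi$ is obtained by binary search. A step therefore costs $O(N\log N)$ operations, and all score fits together cost $O(j_n^2\bar N\log n)=O(n\log^2n)$. The mean fits cost $O(n\log n)$.

The constraint in (2.1) prescribes an interval of values on each cell. A left-to-right scan solves the problem by extending each segment for as long as these intervals intersect. The selection costs $O(n\log n)$.

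The tuning sequences were chosen to keep the asymptotic proofs short. We make no claim about performance at moderate sample sizes.

## 5 Discussion and outlook

For errors in $\mathcal N_{R,\kappa}$ with $A$ large enough, Theorems 3.2.1 and 3.3.1 determine the minimax rate over $\mathcal A_L^\gamma$ up to logarithms, for every $\gamma$, $p$ and $R$. One estimator attains it throughout and retains the guarantee (1.2) for all other sub-Gaussian errors. Three questions remain open.

(a) We have not determined the exact logarithmic factors.

(b) The lower bound involving $R$ uses asymmetric laws whose singularities move relative to the mean. It is a statement about the whole class, and smaller families, such as symmetric laws, may allow a weaker dependence on $R$.

(c) Part (ii) of Theorem 3.2.1 needs the error law to be constant on each stretch. For continuously drifting laws, only part (i) gives a useful bound. The same holds for laws with $1<\kappa<2$ whose irregularity is too spread out for condition (b) of Definition 2.1.2.
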